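\documentclass[11pt]{article}

\usepackage[top=1.0in,bottom=1.0in,left=1.3in,right=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{main}{Main Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\aas}{\emph{a.a.s.}}
\newcommand{\odd}{\operatorname{odd}}
\newcommand{\mab}[1]{\vspace{.2cm}\par\noindent{\bf #1}}
\newcommand{\xc}[1]{\vspace{.15cm}\par\noindent{\em #1}}

\begin{document}

\title{On the Exact Number of Edge-disjoint Hamiltonian Cycles in Graphs Sampled from Graphons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A graphon has the $H$-property if its samples can be covered by disjoint cycles with probability tending to one. We ask how many edge-disjoint covers a sample has, and whether it has equally many edge-disjoint Hamiltonian cycles. Consider a graphon whose degrees are bounded away from zero and which satisfies a strict Hall condition. If one of its regular sub-graphons of largest degree is connected and not bipartite, the two numbers are exactly equal with probability tending to one. This applies whenever the graphon is positive almost everywhere. For almost every step-graphon satisfying the Hall condition, we give exact formulas for both numbers, and these can differ by an arbitrarily large constant. The method also proves the packing conjecture of K\"uhn, Lapinskas and Osthus for large $n$-node graphs of minimum degree at least $(1/2+\epsilon)n$.
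\end{abstract}

\section{Introduction and Main Result}

In~\cite{BC}, continuing their work with Ba\c{s}ar~\cite{BCB}, Belabbas and Chen determined, up to a null set of parameters, the step-graphons whose samples have a Hamiltonian decomposition. Such a decomposition is needed for a network to be structurally stable~\cite{B13} or structurally ensemble controllable~\cite{C21}. A given decomposition is destroyed by the failure of one of its links, whereas one out of $k$ edge-disjoint decompositions survives any $k-1$ failures. For fixed patterns, this form of resilience was studied in~\cite{BCZ}. Here we study it for graphon samples, along with the harder problem in which each decomposition must be a single cycle.

\mab{Packing numbers:}
Let $W:[0,1]^2\to[0,1]$ be a graphon, i.e., a measurable function with $W(s,t)=W(t,s)$. To sample $G_n\sim W$, give each of $n$ nodes an independent uniform coordinate in $[0,1]$, and join two nodes with coordinates $s,t$ with probability $W(s,t)$, independently over pairs. An event holds \aas\ if its probability tends to one as $n\to\infty$.

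For a graph $G$, let $\vec G$ be the digraph that has both orientations of every edge of $G$. Following~\cite{BC}, a \emph{Hamiltonian decomposition} of $\vec G$ is a spanning union of node-disjoint directed cycles. Its undirected counterpart is a \emph{$2$-factor} of $G$.

\begin{definition}[Packing numbers]
We denote by $f(G)$ the largest number of edge-disjoint $2$-factors of $G$, and by $f(\vec G)$ the largest number of edge-disjoint Hamiltonian decompositions of $\vec G$. We denote by $h(G)$ and $h(\vec G)$ the largest numbers of edge-disjoint Hamiltonian cycles of $G$ and of $\vec G$.
\end{definition}

Clearly $h\le f$. By the theorems of Petersen and K\H{o}nig, $2f(G)$ is the largest even degree of a regular spanning subgraph of $G$, and $f(\vec G)$ is the largest degree of a regular spanning subgraph of $\vec G$. Thus $f$ can be computed in polynomial time, whereas deciding if $h\geq 1$ is NP-complete.

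\mab{Key objects:}
We write $|A|$ for the measure of $A\subseteq[0,1]$ and $e_W(A,B):=\int_{A\times B}W$. Null sets are ignored throughout. Let $d_W(s):=\int W(s,t)\,dt$, and let $\delta(W)$ be the essential infimum of $d_W$.

\begin{definition}[Hole]
A {\bf hole} of $W$ is a pair $(A,B)$ of sets of positive measure, possibly overlapping, with $|A|+|B|\ge1$ and $e_W(A,B)=0$.
\end{definition}

We call $W$ \emph{connected} if it has no hole of the form $(A,A^c)$, and \emph{bipartite} if it vanishes on $A\times A$ and $A^c\times A^c$ for some $A$.

\begin{definition}[Capacity]
A graphon $U$ is {\bf $r$-regular} if $d_U\equiv r$. The {\bf capacity} $\rho(W)$ is the largest $r$ for which there is an $r$-regular graphon $U\le W$.
\end{definition}

The maximum is attained by weak compactness, and $\rho(W)\le\delta(W)$.

Suppose now that $W$ is a \emph{step-graphon}: $[0,1]$ is divided into $q$ intervals of lengths $x_1,\dots,x_q>0$, and $W$ equals $p_{ij}$ on the product of the $i$th and $j$th intervals. As in~\cite{BC}, $x$ is the \emph{concentration vector}, and the \emph{skeleton graph} $S$ has nodes $1,\dots,q$ and an edge (or self-loop) $ij$ whenever $p_{ij}>0$. The map $\pi$ sends a node of $G_n$ to the index of the interval containing its coordinate. A \emph{cut} of a graph is an ordered pair of disjoint, possibly empty, sets of nodes. We put $x(I):=\sum_{i\in I}x_i$.

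\begin{definition}[Bottleneck]
A {\bf bottleneck} of a step-graphon is a cut $(I,J)$ of $S$ that minimizes, subject to $x(I)>x(J)$, the ratio
\begin{equation}\label{eq:ratio}
\frac{\sum_{i\in I,\,j\notin J}p_{ij}x_ix_j}{x(I)-x(J)}.
\end{equation}
\end{definition}

For node sets $A,B$ of a graph or digraph, $e(A,B)$ is the number of ordered pairs in $A\times B$ that are edges. For a cut $(X,Y)$ of a graph $G$, we count two kinds of components $K$ of $G-X-Y$. We let $c(X,Y)$ be the number of those with $e(K,X)=0$, and $\odd(X,Y)$ the number of those with $e(K,X)$ odd. The minimum degree of $G$ is denoted by $\delta(G)$.

\mab{Main result:}
We use three conditions on a graphon $W$.

\xc{Condition D:} $\delta(W)>0$.

\xc{Condition E:} $W$ has no hole.

\xc{Condition R:} Some $\rho(W)$-regular graphon $U\le W$ is connected and not bipartite.

\vspace{.2cm}
The next proposition, proved in Appendix~\ref{app:step}, relates these notions to those of~\cite{BC}. The \emph{edge polytope} of $S$ is the convex hull of the vectors $\frac12(\mathbf e_i+\mathbf e_j)$ over the edges $ij$ of $S$, where $\mathbf e_1,\dots,\mathbf e_q$ is the standard basis.

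\begin{proposition}\label{prop:step}
Let $W$ be a step-graphon.
\begin{enumerate}
\item The minimum of~\eqref{eq:ratio} is $\rho(W)$.
\item Conditions D and E hold if and only if $S$ is connected, $S$ has an odd cycle, and $x$ lies in the relative interior of the edge polytope.
\item Fix a matrix $[p_{ij}]$ with distinct rows. For almost every $x$ for which Conditions D and E hold, the bottleneck is unique.
\end{enumerate}
\end{proposition}

The conditions in item~2 are the hypotheses of the main theorem of~\cite{BC}. The assumption on the rows in item~3 is harmless, since intervals with equal rows can be merged without changing the law of $G_n$.

\begin{main}
Let $W$ be a graphon satisfying Conditions D and E, and let $G_n\sim W$. Then $\rho(W)>0$ and $h(G_n)/n\to\rho(W)/2$ in probability. Moreover:
\begin{enumerate}
\item If Condition R holds, then \aas
\[
h(G_n)=f(G_n)\quad\text{and}\quad h(\vec G_n)=f(\vec G_n).
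\]
Condition R holds, in particular, if $W>0$ almost everywhere or if $\delta(W)\ge\frac12$.
\item Suppose that $W$ is a step-graphon with $q\ge2$ and with a unique bottleneck $(I,J)$. Put $X:=\pi^{-1}(I)$ and $Y:=\pi^{-1}(J)$. Then, whether or not Condition R holds, \aas
\begin{equation}\label{eq:formula}
h(G_n)=\min\left\{\left\lfloor\frac{\delta(G_n)}2\right\rfloor,\
\left\lfloor\frac{e(X,Y^c)-\odd(X,Y)}{2\,\big(|X|-|Y|+c(X,Y)\big)}\right\rfloor\right\},
\end{equation}
and $f(G_n)$ is given by the same formula with $c(X,Y)$ replaced by $0$.
\end{enumerate}
\end{main}

\begin{remark}
Conditions D and E are necessary for $G_n$ to have linearly many edge-disjoint Hamiltonian cycles \aas\ If D fails, then $\delta(G_n)/n\to0$ in probability. Suppose that $(A,B)$ is a hole. If $A\cap B$ is null, then $G_n$ is \aas\ disconnected. Otherwise, with probability at least $\frac12-o(1)$, more nodes fall in $A\cap B$ than in $(A\cup B)^c$, which contains all their neighbors. In both events $h(G_n)=0$.
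\end{remark}

\begin{example}\label{ex:gap}
Let $0<\epsilon\le\frac1{20}$ and $x=(\frac14+\epsilon,\frac14-\epsilon,\frac12)$. Let $p_{12}=p_{23}=p_{33}=1$, $p_{13}=p_{22}=0$ and $p_{11}=\epsilon/(10x_1^2)$. There is no hole. The cut $(\{1\},\{2\})$ has ratio $\frac1{20}$, and all other ratios are at least $x_1x_2>\frac1{20}$. Here $c(X,Y)=1$. Hence $h(G_n)$ is about $n/40$, far below $\delta(G_n)/2$, and \aas\ $f(G_n)-h(G_n)$ is within $2$ of $1/(80\epsilon)$. So Condition R cannot be dropped from item~1.
\end{example}

The proof of item~1 uses very little randomness, and it has a deterministic consequence. K\"uhn, Lapinskas and Osthus~\cite{KLO} conjectured that $h(G)=f(G)$ for every graph on $n$ nodes with $\delta(G)\ge n/2$.

\begin{theorem}\label{thm:dirac}
Let $\epsilon>0$ and let $n$ be sufficiently large. Let $G$ be a graph on $n$ nodes with $\delta(G)\ge n/2$, such that $e(A,B)\ge\epsilon n^2$ for all (possibly overlapping) sets $A,B$ of size $\lfloor n/2\rfloor$. Then $h(G)=f(G)$. In particular, $h(G)=f(G)$ whenever $\delta(G)\ge(\frac12+\epsilon)n$ and $n$ is sufficiently large.
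\end{theorem}

\mab{Earlier work:}
The results of~\cite{BC} have been extended to boundary cases~\cite{GC}, convergence rates~\cite{GHC} and directed step-graphons~\cite{C25,B26}. Garbe, Hladk\'y and Piga~\cite{GHP} characterized the graphons with \aas\ Hamiltonian samples, and Condition E corresponds to their conditions on connectivity and fractional matchings. These works concern existence rather than packing.

For Erd\H{o}s--R\'enyi graphs, which include the case $q=1$, one has $h=\lfloor\delta/2\rfloor$ \aas~\cite{KKO,KS,KO14}. The conjecture of~\cite{KLO} was proved for large graphs with $\delta(G)\ge(2-\sqrt2+\epsilon)n$ by K\"uhn and Osthus~\cite{KO14}, and for large regular graphs in~\cite{CKLOT}. For $\delta(G)\ge(\frac12+\epsilon)n$, the best bound known to us was $h\ge(1-o(1))f$, due to Ferber, Krivelevich and Sudakov~\cite{FKS}. The limit $\rho(W)/2$ above is in the spirit of that bound; our contribution lies in the exact statements.

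We rely on the theorem of K\"uhn and Osthus~\cite{KO13,KO14} that the edges of a dense regular robust expander split into Hamiltonian cycles. The plan of combining it with Tutte's factor theorem is also theirs~\cite{KO14}. The difficulty is that a regular subgraph of the \emph{largest} possible degree need not be an expander. In Example~\ref{ex:gap} with $\epsilon$ small, none is.

\mab{Outline of proof:}
There are three steps.

\xc{Step 1:} We look for an expander among graphons, where there are no integrality constraints. We take a regular $U\le W$ of maximal support and perturb it along the stationary flow of a Markov chain (Subsection~\ref{ssec:holes}).

\xc{Step 2:} We show that any subgraph of $G_n$ with degrees close to those of $U$ can be made to resemble $U$ \emph{without changing any degree}. Nothing is therefore lost in returning from $U$ to $G_n$, and item~1 follows (Subsections~\ref{ssec:exp} and~\ref{ssec:degrees}).

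\xc{Step 3:} For a step-graphon with a unique bottleneck, $U$ has $c(X,Y)+1$ components. We treat them separately and join the resulting paths with edges that have not yet been exposed (Subsections~\ref{ssec:bottleneck} and~\ref{ssec:glue}).

\mab{Notation:}
To a graph or digraph $G$ on $n$ ordered nodes we assign the function $W_G$ on $[0,1]^2$ that displays its adjacency matrix on the $n\times n$ grid. We write $G_n\to W$ if, for suitable orderings,
\[
\|W_{G_n}-W\|_\square:=\sup_{A,B}\Big|\int_{A\times B}(W_{G_n}-W)\Big|\to0 .
\]
Spanning subgraphs inherit the ordering. For graphs of growing order this is equivalent to convergence in cut distance. Every such sequence has a convergent subsequence, and samples $G_n\sim W$ converge to $W$ with probability one~\cite[Chapters 9--11]{L}.

For a function $g$ on the nodes, $g(K):=\sum_{v\in K}g(v)$. A \emph{$g$-factor} is a spanning subgraph in which every node $v$ has degree $g(v)$.

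\section{Analysis and Proof of the Main Theorem}

We use three known results. For the first two, see~\cite{Sch}.

\xc{Ore's theorem.} The digraph $\vec G$ has an $r$-regular spanning subgraph if and only if $e(A,B)\ge r(|A|+|B|-n)$ for all $A,B$.

\xc{Tutte's theorem.} Let $g\geq 0$ be an integer-valued function on the node set $V$ of $G$. Then $G$ has a $g$-factor if and only if, for every cut $(X,Y)$,
\[
T_g(X,Y):=e(X,Y^c)-g(X)+g(Y)-\odd_g(X,Y)\ge0 .
\]
Here $\odd_g(X,Y)$ counts the components $K$ of $G-X-Y$ with $g(K)+e(K,X)$ odd. Moreover, $T_g(X,Y)\equiv g(V)\pmod 2$.

\xc{The K\"uhn--Osthus theorem}~\cite{KO13,KO14}. Call a graph or digraph on $n$ nodes a \emph{robust $(\nu,\tau)$-expander} if, whenever $\tau n\le|A|\le(1-\tau)n$, at least $|A|+\nu n$ nodes have $\nu n$ or more (in-)neighbors in $A$. For every $\eta>0$ there is $\tau>0$ such that the following holds for every $\nu>0$ and all large $n$. If a robust $(\nu,\tau)$-expander is regular of degree at least $\eta n$, the degree being even in the undirected case, then its edges can be partitioned into Hamiltonian cycles.

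\subsection{On regular graphons without holes}\label{ssec:holes}

For $\xi,\zeta:[0,1]\to[0,1]$, define
\[
\Phi_r(\xi,\zeta):=\iint\xi(s)W(s,t)(1-\zeta(t))\,ds\,dt-r\int(\xi-\zeta).
\]
We identify sets with their indicator functions. If $U\le W$ is $r$-regular, then
\begin{equation}\label{eq:slack}
\Phi_r(\xi,\zeta)=\iint\xi(s)(W-U)(s,t)(1-\zeta(t))+\iint(1-\xi(s))U(s,t)\zeta(t)\ \ge0 .
\end{equation}

\begin{lemma}\label{lem:reghole}
Let $U$ be $r$-regular with $r>0$. If $(A,B)$ is a hole of $U$, then $|A|+|B|=1$ and $(A^c,B^c)$ is also a hole. The graphon $U$ has no hole if and only if it is connected and not bipartite.
\end{lemma}

\begin{proof}
The first claim follows from $e_U(A,B)-e_U(A^c,B^c)=r(|A|+|B|-1)$.

Given a hole, put $X:=A\cap B$ and $Y:=(A\cup B)^c$. Then $|X|=|Y|$, and $U$ vanishes on $X\times Y^c$ and on $Y\times X^c$. If $X$ is null, then $B=A^c$ and $U$ is disconnected. Otherwise $U$ is bipartite if $X\cup Y=[0,1]$, and disconnected if not. Conversely, the larger side $A$ of a bipartition gives the hole $(A,A)$.
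\end{proof}

\begin{proposition}\label{prop:holefree}
Let $W$ have no hole, and let $0<r\le\rho(W)$. There is an $r$-regular graphon $U\le W$ with no hole in each of the following cases:
\begin{center}
(i) $r<\rho(W)$;\qquad (ii) $W>0$ almost everywhere;\qquad (iii) $\delta(W)\ge\frac12$.
\end{center}
\end{proposition}

\begin{proof}
The $r$-regular graphons below $W$ form a nonempty set that is closed under countable convex combinations. So one of them, $U$, has a support containing the support of each of the others. Symmetrizing $U+K$ gives the following principle:
\begin{itemize}
\item[$(*)$] If $K:[0,1]^2\to\mathbb R$ has both marginals equal to zero and $0\le U+K\le W$, then $K=0$ wherever $U=0$.
\end{itemize}
Suppose that $(A,B)$ is a hole of $U$. By Lemma~\ref{lem:reghole}, so is $(A^c,B^c)$.

\xc{Case (ii), and case (iii) with $r\ge\frac12$.}
For $(s,t,s',t')\in A\times B\times A^c\times B^c$, let
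\[
\Omega(s,t,s',t'):=W(s,t)\,U(s',t)\,W(s',t')\,U(s,t').
\]
Define $K$ as the $(s,t)$-marginal of $\Omega$ on $A\times B$ and as its $(s',t')$-marginal on $A^c\times B^c$. On $A^c\times B$ and $A\times B^c$, define $K$ as minus the corresponding marginal. Then $(*)$ applies and gives $\Omega=0$.

In case (ii) this is impossible, since $e_U(A^c,B)=r|B|$ and $e_U(A,B^c)=r|A|$ are positive. If $r\ge\frac12$, then $r\le|B^c|$ and $r\le|A^c|$ force $r=|A|=|B|=\frac12$. So $U=1$ on $A\times B^c$ and on $A^c\times B$. Since $W$ has no hole, again $\Omega\neq0$.

\xc{Case (i), and case (iii) with $r<\frac12$.}
Now $r<\delta(W)$, so the functions
\[
P(s,t):=\frac{W(s,t)-U(s,t)}{d_W(s)-r}\quad\text{and}\quad Q(s,t):=\frac{U(s,t)}r
\]
are bounded. They are the transition densities of a chain that moves from $s$ to $t$ according to $P$, and from $t$ back to a new $s$ according to $Q$. After each round trip, the density of the chain is at most $1/r$. A weak limit of Ces\`aro averages therefore yields bounded probability densities $\varphi,\psi$ with
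\begin{equation}\label{eq:stationary}
\psi(t)=\int\varphi(s)P(s,t)\,ds,\qquad \varphi(s)=\int\psi(t)Q(s,t)\,dt .
\end{equation}
By~\eqref{eq:stationary}, principle $(*)$ applies to a small positive multiple of $\varphi(s)P(s,t)-\psi(t)Q(s,t)$. Hence $W(s,t)=0$ whenever $\varphi(s)>0$ and $U(s,t)=0$.

Replacing $(A,B)$ by $(A^c,B^c)$ if necessary, we can assume that $X:=A\cap\{\varphi>0\}$ has positive measure. Then $W=0$ on $X\times B$. Put $Y:=B^c\cap\{\psi>0\}$. The first equation of~\eqref{eq:stationary} gives $U=W$ on $X\times Y^c$. The second one, together with the hole $(A^c,B^c)$, gives $U=0$ on $X^c\times Y$. By~\eqref{eq:slack},
\begin{equation}\label{eq:tightXY}
e_W(X,Y^c)=r(|X|-|Y|).
\end{equation}
In particular $|X|\ge|Y|$. Since $Y^c\supseteq B$ and $(X,Y^c)$ is not a hole of $W$, in fact $|X|>|Y|$.

In case (i), \eqref{eq:tightXY} contradicts $\Phi_{\rho(W)}(X,Y)\ge0$. In case (iii), the points of $B$ have degree at least $\frac12$, so $|X|\le\frac12$. Then
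\[
e_W(X,Y^c)\ge|X|\left(\tfrac12-|Y|\right)\ge\tfrac12(|X|-|Y|),
\]
which contradicts~\eqref{eq:tightXY} because $r<\frac12$.
\end{proof}

\subsection{From graphons to expanders}\label{ssec:exp}

Suppose that $G_n\to W$, and that $[0,1]$-valued functions $\xi_n,\zeta_n$ converge weakly in $L^2$ to $\xi,\zeta$. Since $W$ is the kernel of a compact operator,
\begin{equation}\label{eq:weak}
\iint\xi_n(s)W_{G_n}(s,t)\zeta_n(t)\to\iint\xi(s)W(s,t)\zeta(t).
\end{equation}

\begin{lemma}\label{lem:expand}
Let $G_n\to W$ be graphs or digraphs whose (in- and out-) degrees are all at least $\eta n$, where $\eta>0$. Suppose that $W$ has no hole. Then there is $\gamma>0$ such that the following hold for large $n$:
\begin{enumerate}
\item $e(A,B)\ge\gamma|A||B|$ whenever $|A|+|B|\ge n$.
\item If $G_n$ is regular, of even degree in the undirected case, then its edges can be partitioned into Hamiltonian cycles.
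\end{enumerate}
\end{lemma}

\begin{proof}
By averaging over subsets, it suffices to prove item~1 when $|A|+|B|=n$. If $|A|\le\eta n/2$, then every node of $A$ has at least $\eta n/2$ out-neighbors in $B$. The case $|B|\le\eta n/2$ is symmetric. So if item~1 fails for every $\gamma$, there is a subsequence with $|A|,|B|\ge\eta n/2$ and $e(A,B)=o(n^2)$. Let $\xi,\zeta$ be weak limits of the indicators of these sets. By~\eqref{eq:weak}, $(\{\xi>0\},\{\zeta>0\})$ is a hole of $W$, a contradiction.

For item~2, take $\tau\le\frac12$ from the K\"uhn--Osthus theorem and put $\nu:=\gamma\tau/5$. Suppose that $A$ violates robust $(\nu,\tau)$-expansion. Then there is a set $B$ of size $n-|A|$ in which all but at most $\nu n$ nodes have fewer than $\nu n$ in-neighbors in $A$. Thus $e(A,B)\le2\nu n^2<\gamma\tau(1-\tau)n^2$, contrary to item~1.
\end{proof}

\subsection{Construction of subgraphs with prescribed degrees}\label{ssec:degrees}

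The next lemma is the reason why our results are exact. Switching along alternating cycles is classical, and the count of edge lengths is similar to the one used for Eulerian digraphs in~\cite{HMSSY}.

\begin{lemma}\label{lem:round}
Let $H,H'$ be graphs on the same $n$ nodes, and let $\Delta:=\sum_v|\deg_H(v)-\deg_{H'}(v)|$. There is a graph $H''\subseteq H\cup H'$ that has the same degrees as $H$ and differs from $H'$ in at most $4n\sqrt{\Delta+2n}$ edges.
\end{lemma}

\begin{proof}
Color the edges of $H\setminus H'$ red and those of $H'\setminus H$ blue. Orient each color class so that in- and out-degrees differ by at most one at every node. Form a digraph $D$ with two nodes $v^+,v^-$ for each $v$. A red edge oriented from $u$ to $v$ gives the edge $u^+v^-$ of $D$, and a blue edge oriented from $u$ to $v$ gives the edge $v^-u^+$. Then
\[
\sum_{w}|\deg^{\rm in}_D(w)-\deg^{\rm out}_D(w)|\le\Delta+2n .
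\]

Remove directed cycles from $D$ until none is left. Let $H''$ be obtained from $H$ by deleting the red edges and adding the blue edges of the removed cycles. A cycle has one red and one blue edge at each of its nodes, so no degree changes. The graphs $H''$ and $H'$ differ in the $m$ edges that remain in $D$.

Number the nodes of $D$ by $1,\dots,2n$ so that every remaining edge goes upward, and call the difference between its ends the length of the edge. Removing cycles does not change in-degree minus out-degree. Hence the total length of the remaining edges is
\[
\sum_w w\,\big(\deg^{\rm in}_D(w)-\deg^{\rm out}_D(w)\big)\le2n(\Delta+2n).
\]
At most $2n$ edges have any given length, so at least $m/2$ edges are longer than $m/(4n)$. Therefore $m^2/(8n)\le2n(\Delta+2n)$.
\end{proof}

\begin{proposition}\label{prop:lift}
Let $G_n\to W$, and let $U\le W$ be $r$-regular. Let $H_n$ be a spanning subgraph of $G_n$ whose degrees are $rn+o(n)$, uniformly over the nodes. Then $G_n$ has a spanning subgraph $H''_n$ with exactly the same degrees as $H_n$ such that $H_n''\to U$. The same holds for subgraphs of $\vec G_n$ and their in- and out-degrees.
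\end{proposition}

\begin{proof}
Write $U=\theta W$ with $\theta$ symmetric and $0\le\theta\le1$. Let $\theta_n$ be obtained by averaging $\theta$ over the cells of the $n\times n$ grid, so that $\theta_n\to\theta$ in $L^1$. Keep each edge of $G_n$ independently with the probability given by $\theta_n$. By Hoeffding's inequality and a union bound over the $4^n$ pairs of node sets, some outcome $H'_n$ satisfies $\|W_{H'_n}-\theta_nW_{G_n}\|_\square=O(n^{-1/2})$. Also $\|\theta(W_{G_n}-W)\|_\square\to0$; this is clear for a step function $\theta$, and follows in general by approximation in $L^1$. Hence $H'_n\to U$.

It follows that $\sum_v|\deg_{H'_n}(v)-rn|=o(n^2)$. By Lemma~\ref{lem:round}, there is a graph $H''_n\subseteq G_n$ with the degrees of $H_n$ that differs from $H'_n$ in $o(n^2)$ edges. In the directed case, apply Lemma~\ref{lem:round} to $H_n$ and $\vec H'_n$, viewed as bipartite graphs between two copies of the node set.
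\end{proof}

Proposition~\ref{prop:lift} needs one subgraph with the right degrees to start from. Below the capacity, parity is the only obstacle to finding it.

\begin{lemma}\label{lem:below}
Let $W$ have no hole, let $0<r<\rho(W)$, and let $G_n\to W$ with $\delta(G_n)\ge\rho(W)n-o(n)$. Let $g$ be integer-valued, with even sum and with $g(v)=rn+o(n)$ uniformly. Then $G_n$ has a $g$-factor for large $n$.
\end{lemma}

\begin{proof}
We check Tutte's condition for a cut $(X,Y)$. Let $m:=|X|+|Y|$, and fix $0<\epsilon<\frac13\min\{r,\rho(W)-r\}$. If $m=0$, then $T_g=0$, because $G_n$ is connected by Lemma~\ref{lem:expand}.

If $1\le m\le\epsilon n$, then each node of $X\cup Y$ contributes at least $\epsilon n$ to $e(X,Y^c)-g(X)+g(Y)$. The graph $G_n-X-Y$ has linear minimum degree and hence $O(1)$ components. So $T_g>0$.

Finally, suppose that for infinitely many $n$ there is a cut with $m>\epsilon n$ and $T_g<0$. Since $\odd_g\le n$, taking weak limits gives $\xi,\zeta\geq 0$ with $\xi+\zeta\le1$, $\int(\xi+\zeta)\ge\epsilon$ and $\Phi_r(\xi,\zeta)\le0$. Apply~\eqref{eq:slack} with an $r$-regular $U\le\frac r{\rho(W)}W$. We obtain $\Phi_r(\xi,\zeta)=0$ and $\iint\xi W(1-\zeta)=0$. Hence $\int\xi=\int\zeta\in(0,\frac12]$, and $(\{\xi>0\},\{\zeta<1\})$ is a hole of $W$, a contradiction.
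\end{proof}

\subsection{On the bottleneck of a step-graphon}\label{ssec:bottleneck}

The upper bound in~\eqref{eq:formula} holds in every graph.

\begin{lemma}\label{lem:upper}
Let $(X,Y)$ be a cut of $G$ with $X\ne\emptyset$. If $G$ has $k$ edge-disjoint Hamiltonian cycles, then
\[
e(X,Y^c)\ge2k\big(|X|-|Y|+c(X,Y)\big)+\odd(X,Y).
\]
If $G$ has $k$ edge-disjoint $2$-factors, the same holds without the term $c(X,Y)$.
\end{lemma}

\begin{proof}
The union $H$ of the $k$ subgraphs is $2k$-regular, so $e_H(X,Y^c)-e_H(Y,X^c)=2k(|X|-|Y|)$. Therefore
\[
e(X,Y^c)-2k(|X|-|Y|)\ge\sum_K\big(e_H(K,Y)+e_{G\setminus H}(K,X)\big),
\]
where $K$ runs over the components of $G-X-Y$. An even number of edges of $H$ leave $K$, so the term of $K$ has the parity of $e(K,X)$. If $e(K,X)=0$, then every Hamiltonian cycle has at least two edges between $K$ and $Y$.
\end{proof}

In the rest of this subsection and in the next one, $W$ is as in item~2 of the Main Theorem. We write $\rho:=\rho(W)$, which is positive by Condition E and item~1 of Proposition~\ref{prop:step}. Let $U\le W$ be $\rho$-regular and of maximal support. By averaging, we can assume that $U$ takes a constant value $u_{ij}$ on each block.

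Call a pair $(I',J')$ of node sets of $S$, disjoint or not, \emph{tight} if $\Phi_\rho(I',J')=0$. By~\eqref{eq:slack}, this means that
\begin{equation}\label{eq:tight}
U=W\text{ on }I'\times J'^c\quad\text{and}\quad U=0\text{ on }I'^c\times J'.
\end{equation}
Tight pairs are thus closed under componentwise unions and intersections, and under the \emph{reflection} $(I',J')\mapsto(J'^c,I'^c)$. Since $W$ has no hole and the bottleneck is unique, the only tight \emph{cuts} are $(\emptyset,\emptyset)$ and $(I,J)$.

Let $S^\circ$ be obtained from $S$ by deleting every edge or self-loop that has one end in $J$ and the other outside $I$. Let $W^\circ$ and $G_n^\circ$ be obtained from $W$ and $G_n$ by the corresponding deletions.

\begin{lemma}\label{lem:structure}
The following hold:
\begin{enumerate}
\item The skeleton graph of $U$ is $S^\circ$.
\item The only tight cuts of $W^\circ$ are $(\emptyset,\emptyset)$ and $(I,J)$.
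\item No component of $S^\circ$ is bipartite. One component $K_0$ contains $I\cup J$. The others, $K_1,\dots,K_c$, are the components of $S-I-J$ that have no neighbor in $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} By~\eqref{eq:tight}, $U$ vanishes on the deleted edges. Conversely, let $u_{ij}=0<p_{ij}$. Let $(I',J')$ be the smallest pair that has $j\in J'$ and is closed under the rules
\[
b\in J',\ u_{ab}>0\ \Rightarrow\ a\in I',\qquad\qquad a\in I',\ u_{ab}<p_{ab}\ \Rightarrow\ b\in J'.
\]
This pair is tight. Suppose that $i\in I'$. Along a shortest derivation of this fact, alternately remove and add a small mass on the blocks used, and finally add that mass on the block $(i,j)$. This perturbation contradicts $(*)$. So $i\notin I'$.

As $u_{ji}<p_{ji}$, we have $j\notin I'$ or $i\in J'$. Thus at least one of $i,j$ lies in $J'\setminus I'$, and neither lies in $I'\setminus J'$. The cut $(I'\setminus J',J'\setminus I')$ is the intersection of $(I',J')$ with its reflection, so it is tight, and it must be $(I,J)$. Hence $ij$ is a deleted edge.

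\xc{Item 2.} A pair $(I',J')$ that is tight for $W^\circ$ is tight for $W$ as soon as $I'\times J'^c$ contains no deleted edge. This is so if (a) $I'\subseteq I$, or if (b) $I'\cap J=\emptyset$ and $J\subseteq J'$.

Let $(I',J')$ be a tight cut of $W^\circ$. By the closure properties, so are
\[
\big(I\cup(I'\setminus J),\ J\cup(J'\setminus I)\big)\quad\text{and}\quad(I\setminus J',\ J\setminus I').
\]
They are tight for $W$, by (b) and (a) respectively. The first must be $(I,J)$, which gives $I'\cup J'\subseteq I\cup J$. If the second is $(\emptyset,\emptyset)$, then $(I',J')=(J,I)$, which is not tight because $x(J)<x(I)$. So the second is $(I,J)$. Then $I'\subseteq I$, and $(I',J')$ is tight for $W$ by (a).

\xc{Item 3.} The two sides of a bipartite component of $S^\circ$ would have equal weight, since $U$ is regular, and would form a tight cut of $W^\circ$. This is excluded by item~2. For each component $K$, the cut $(I\cap K,J\cap K)$ is tight for $W^\circ$, so a single component contains $I\cup J$. The last claim follows from the definition of $S^\circ$.
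\end{proof}

Write $d_K(i):=\sum_{j\in K}p^\circ_{ij}x_j$, where the $p^\circ_{ij}$ are the values of $W^\circ$. Adding one node to $I$ or to $J$ produces a cut that is not tight. Since $\Phi_\rho$ is affine in each argument, this gives
\begin{equation}\label{eq:strict1}
d_I(i)<\rho<d_{J^c}(i)\qquad\text{for }i\notin I\cup J.
\end{equation}
If $J\ne\emptyset$, then removing one node from $I$ or from $J$ also destroys tightness, and no cut $(\{i\},\emptyset)$ is tight. In that case,
\begin{equation}\label{eq:strict2}
d_{J^c}(i)<\rho\ \text{ for }i\in I,\qquad d_I(j)>\rho\ \text{ for }j\in J,\qquad\delta(W^\circ)>\rho .
\end{equation}

Put $V_i:=\pi^{-1}(i)$. By standard tail bounds, with probability one the samples have the following properties for all large $n$, uniformly in the objects involved:
\begin{itemize}
\item $|V_i|=x_in+o(n)$, and every node of $V_i$ has $p_{ij}x_jn+o(n)$ neighbors in $V_j$;
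\item $e(A,B)=\sum_{i,j}p_{ij}|A\cap V_i||B\cap V_j|+o(n^2)$ for all $A,B$;
\item for every edge $ij$ of $S$, the edges between $V_i$ and $V_j$ form a connected graph on $V_i\cup V_j$.
\end{itemize}
We assume these from now on. By~\eqref{eq:strict1}, every node of $S-I-J$ has a neighbor, possibly itself, in $S-I-J$. So the components of $G_n-X-Y$ are the preimages of those of $S-I-J$, and $c(X,Y)=c$. Likewise, the components of $G_n^\circ$ are the sets $\pi^{-1}(K_a)$.

\begin{proposition}\label{prop:factor}
Let $k$ be an integer with $2k=\rho n+o(n)$ and $2k\le\delta(G_n)$. Let $b\ge0$ be an integer-valued function on the nodes, bounded independently of $n$. Assume that $b$ vanishes on $X$, that $b=0$ if $J=\emptyset$, and that $b$ has even sum on every component of $G_n^\circ$ and of $G_n-X-Y$. If
\begin{equation}\label{eq:budget}
e(X,Y^c)\ge2k(|X|-|Y|)+b(Y)+\odd(X,Y),
\end{equation}
then $G_n^\circ$ has a $(2k-b)$-factor for large $n$.
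\end{proposition}

\begin{proof}
We check Tutte's condition in $G_n^\circ$ for $g:=2k-b$. It holds at $(\emptyset,\emptyset)$ by the parity assumption. It holds at $(X,Y)$ by~\eqref{eq:budget}, since every deleted edge has an end in $Y$. Below, $\gamma>0$ is a constant depending only on $W$, and $\epsilon>0$ is a sufficiently small constant.

We first locate the zeros of $\Phi_\rho$, formed with $W^\circ$, among the vectors $\xi,\zeta\in[0,1]^q$ with $\xi+\zeta\le1$. At a zero, all the terms in~\eqref{eq:slack} vanish, and they still vanish if entries are rounded up or down. Hence $(\lceil\xi\rceil,\lfloor\zeta\rfloor)$, $(\lfloor\xi\rfloor,\lfloor\zeta\rfloor)$ and $(\lfloor\xi\rfloor,\lceil\zeta\rceil)$ are tight cuts. If $J\ne\emptyset$, Lemma~\ref{lem:structure} shows that $(\xi,\zeta)$ is $(\emptyset,\emptyset)$ or $(I,J)$. If $J=\emptyset$, it shows that $\zeta=0$ and that $\xi$ is supported on $I$.

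Now let $(X',Y')$ be a cut of $G_n^\circ$, and let $\xi_i,\zeta_i$ be the proportions of $V_i$ that lie in $X',Y'$. Then $T_g(X',Y')=n^2\Phi_\rho(\xi,\zeta)+o(n^2)$. By compactness, it suffices to treat the cuts within $\epsilon n$ nodes of the zeros just found.

\xc{Case 1: $J\ne\emptyset$.}
Let $(X_0,Y_0)$ be $(\emptyset,\emptyset)$ or $(X,Y)$, and suppose that $m:=|X'\triangle X_0|+|Y'\triangle Y_0|$ satisfies $1\le m\le\epsilon n$. Put $\alpha:=\mathbf 1_{X'}-\mathbf 1_{X_0}$ and $\beta:=\mathbf 1_{Y'}-\mathbf 1_{Y_0}$. In passing from $(X_0,Y_0)$ to $(X',Y')$, the quantity $T_g+\odd_g$ increases by at least
\[
\sum_v\alpha(v)\big(e(\{v\},Y_0^c)-2k\big)+\sum_v\beta(v)\big(2k-e(\{v\},X_0)\big)-m^2-O(m).
\]
By~\eqref{eq:strict1}, \eqref{eq:strict2} and $d_I\le d_{J^c}$, each of the $m$ terms with $\alpha(v)\neq0$ or $\beta(v)\neq0$ is at least $\gamma n$. The graph $G_n^\circ-X_0-Y_0$ has linear minimum degree, so $G_n^\circ-X'-Y'$ has at most $m+O(1)$ components. Thus $T_g(X',Y')\ge\gamma nm-m^2-O(m)>0$.

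\xc{Case 2: $J=\emptyset$.}
Here $G_n^\circ=G_n$ and $b=0$. The ratio~\eqref{eq:ratio} is an average of degrees, so by uniqueness $I$ consists of a single node, of degree $\rho$. Since $q\ge2$ and $S$ is connected, this node has a neighbor other than itself. Together with~\eqref{eq:strict1}, this shows that every node of $G_n$ has at most $2k-\gamma n$ neighbors in $X$, and that every node outside $X$ has degree at least $2k+\gamma n$.

Suppose that $m:=|X'\setminus X|+|Y'|\le\epsilon n$. Using $2k\le\delta(G_n)$, we get
\[
(T_g+\odd_g)(X',Y')=\sum_{v\in X'}(\deg v-2k)+\sum_{v\in Y'}\big(2k-e(\{v\},X')\big)\ge\gamma nm-m^2 .
\]
The graph $G_n-X'-Y'$ has linear minimum degree, so $\odd_g=O(1)$. This settles $m\ge1$.

There remain the cuts $(X',\emptyset)$ with $X'\subsetneq X$. Every node of $X$ has a neighbor in every component of $G_n-X$, so $G_n-X'$ is connected. Hence $T_g\ge-1$, and since $T_g$ is even, $T_g\ge0$.
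\end{proof}

\subsection{Constructing Hamiltonian cycles across the bottleneck}\label{ssec:glue}

\begin{proposition}\label{prop:glue}
Let $k$ be the right-hand side of~\eqref{eq:formula}. Then \aas\ $h(G_n)\ge k$.
\end{proposition}

\begin{proof}
We have $2k=\rho n+o(n)$. If $c=0$, then $U$ has no hole by Lemmas~\ref{lem:reghole} and~\ref{lem:structure}. The claim then follows from Proposition~\ref{prop:factor} with $b=0$, Proposition~\ref{prop:lift} and Lemma~\ref{lem:expand}.

Let $c\ge1$. Then $J\neq\emptyset$, because $S$ is connected. By~\eqref{eq:strict2}, $k$ equals the second term in~\eqref{eq:formula}, which is determined by $\pi$ and $G_n^\circ$. All choices in Steps 1--3 are made as functions of $\pi$ and $G_n^\circ$ only.

\xc{Step 1: Reserving ends.}
For each $a=1,\dots,c$, choose an edge $j_ai_a$ of $S$ with $j_a\in J$ and $i_a\in K_a$. Fix an integer $M>2/\min_ix_i$, and write $k=k_1+\dots+k_M$ with parts that differ by at most one. For every $a$ and every $\ell\le M$, choose sets $P_{a\ell}\subseteq V_{j_a}$ and $Q_{a\ell}\subseteq V_{i_a}$ of size $2k_\ell$. These sets are allowed to overlap. Put
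\[
b_\ell:=\sum_{a=1}^c(\mathbf 1_{P_{a\ell}}+\mathbf 1_{Q_{a\ell}}),\qquad b:=\sum_{\ell=1}^Mb_\ell .
\]
Then $b\le cM$, $b(Y)=2kc$, and $b$ has sum $2k$ on $\pi^{-1}(K_a)$ for $a\ge1$. Inequality~\eqref{eq:budget} holds by the definition of $k$. By Propositions~\ref{prop:factor} and~\ref{prop:lift}, $G_n^\circ$ has a $(2k-b)$-factor $H$ with $H\to U$.

\xc{Step 2: Splitting.}
We partition $H$ into subgraphs $H_1,\dots,H_M$ such that $H_\ell$ has degrees $2k_\ell-b_\ell$ and $H_\ell\to U/M$. Suppose that $\ell<M$ and that $H_1,\dots,H_{\ell-1}$ have been removed. For each $a=0,\dots,c$, consider the remainder on $\pi^{-1}(K_a)$. Its degrees are equal up to $O(1)$, and it converges to the rescaled restriction of $\frac{M-\ell+1}MU$ to $K_a$. This graphon is regular and has no hole, by Lemmas~\ref{lem:reghole} and~\ref{lem:structure}. Moreover, $2k_\ell-b_\ell$ has even sum on $\pi^{-1}(K_a)$. Lemma~\ref{lem:below} and Proposition~\ref{prop:lift}, applied for each $a$, now give $H_\ell$. The last remainder is $H_M$.

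\xc{Step 3: Decomposing.}
For every $a\ge1$, add to $H_\ell$ a new node $y_a$ joined to $P_{a\ell}$, and a new node $z_a$ joined to $Q_{a\ell}$. The resulting graph is $2k_\ell$-regular. Its components have node sets
\[
\pi^{-1}(K_0)\cup\{y_1,\dots,y_c\}\qquad\text{and}\qquad\pi^{-1}(K_a)\cup\{z_a\},\quad a=1,\dots,c.
\]
The new nodes do not affect the limits. By Lemma~\ref{lem:expand}, the edges of each component split into $k_\ell$ Hamiltonian cycles of that component. The neighbors of $y_a$ on these cycles partition $P_{a\ell}$ into $k_\ell$ pairs. Similarly, the neighbors of $z_a$ partition $Q_{a\ell}$ into $k_\ell$ pairs. Order each pair arbitrarily.

\xc{Step 4: Joining.}
Steps 1--3 succeed \aas\ We now expose the edges between $V_{j_a}$ and $V_{i_a}$, which are independent of $G_n^\circ$ given $\pi$. Give each of them an independent uniform color in $\{1,\dots,M\}$. Call a pair $(u,u')$ of $P_{a\ell}$ and a pair $(v,v')$ of $Q_{a\ell}$ \emph{compatible} if $uv$ and $u'v'$ are both edges of color $\ell$. For fixed $a$ and $\ell$, compatibility defines a random bipartite graph on $k_\ell+k_\ell$ nodes, with independent edges of probability $(p_{j_ai_a}/M)^2$. By~\cite{ER}, \aas\ all these $cM$ graphs have perfect matchings.

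Take a cycle of the first component, for some $\ell$. For each $a$, it contains a path $u\,y_a\,u'$, and $(u,u')$ is matched to a pair $(v,v')$. Deleting $z_a$ from the cycle that contains $v\,z_a\,v'$ leaves a spanning path of $\pi^{-1}(K_a)$ from $v$ to $v'$. Substitute this path for $y_a$. After doing so for every $a$, we have a Hamiltonian cycle of $G_n$.

This yields $k$ Hamiltonian cycles. No edge of $H$ is used twice. No joining edge is used twice either: its end outside $Y$ determines $a$, its color determines $\ell$, and for given $a$ and $\ell$ the pairs are disjoint.
\end{proof}

\subsection{Proof of the Main Theorem}

Let $\rho:=\rho(W)$. With probability one, $G_n\to W$ and $\delta(G_n)\ge\delta(W)n-o(n)$. The latter holds because the degree of a node with coordinate $s$ is binomial with parameters $n-1$ and $d_W(s)$. Fix a sequence with these two properties.

By Lemma~\ref{lem:expand}, if $|A|+|B|\ge n$, then $e(A,B)\ge\gamma|A||B|\ge\gamma n(|A|+|B|-n)$. Ore's theorem gives $f(\vec G_n)\ge\lfloor\gamma n\rfloor$. Let $D_n$ be a regular spanning subgraph of $\vec G_n$ of degree $f(\vec G_n)$. Every weak limit point of the symmetrizations of $W_{D_n}$ is a regular graphon below $W$. Hence
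\[
\rho\ge\limsup f(\vec G_n)/n\ge\gamma>0 .
\]

Let $0<r<\rho$. By Lemma~\ref{lem:below}, $G_n$ has a regular spanning subgraph of degree $2\lfloor rn/2\rfloor$. By Propositions~\ref{prop:holefree}(i) and~\ref{prop:lift}, we can choose these subgraphs to converge to a graphon with no hole. Lemma~\ref{lem:expand} then gives $h(G_n)\ge\lfloor rn/2\rfloor$ for large $n$. Since $2h(G_n)\le2f(G_n)\le f(\vec G_n)$, all three of these quantities are $\rho n+o(n)$.

\xc{Item 1.}
Let $U$ be given by Condition R. It has no hole, by Lemma~\ref{lem:reghole}. Apply Proposition~\ref{prop:lift} to a spanning subgraph of $G_n$ that is regular of degree exactly $2f(G_n)$. We obtain a subgraph with the same degrees that converges to $U$. By Lemma~\ref{lem:expand}, for large $n$ it splits into $f(G_n)$ Hamiltonian cycles. The same argument applied to $D_n$ gives $h(\vec G_n)=f(\vec G_n)$. The two sufficient conditions for Condition R are cases (ii) and (iii) of Proposition~\ref{prop:holefree}.

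\xc{Item 2.}
The upper bounds follow from Lemma~\ref{lem:upper} and from $2f(G_n)\le\delta(G_n)$. The lower bound on $f(G_n)$ is Proposition~\ref{prop:factor} with $b=0$. The lower bound on $h(G_n)$ is Proposition~\ref{prop:glue}. \hfill$\square$

\begin{proof}[Proof of Theorem~\ref{thm:dirac}]
Suppose that there are arbitrarily large counterexamples $G_n$. Along a subsequence, $G_n\to W$ and $2f(G_n)/n\to r$. Nash-Williams~\cite{NW} showed that $\delta(G)\ge n/2$ implies $h(G)\ge\lfloor5n/224\rfloor$, so $r>0$. Taking a weak limit as above gives $r\le\rho(W)$.

We have $\delta(W)\ge\frac12$, so a hole $(A,B)$ of $W$ would have $|A|=|B|=\frac12$. For such sets, the hypothesis and bilinearity give $e_{W_{G_n}}(A,B)\ge\epsilon$, and therefore $e_W(A,B)\ge\epsilon$. Thus $W$ has no hole.

By Proposition~\ref{prop:holefree}(iii), some $r$-regular $U\le W$ has no hole. By Proposition~\ref{prop:lift}, $G_n$ has a $2f(G_n)$-regular spanning subgraph converging to $U$. Lemma~\ref{lem:expand} gives $h(G_n)=f(G_n)$ for large $n$, a contradiction.

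Finally, if $\delta(G)\ge(\frac12+\epsilon)n$ and $n$ is large, then $e(A,B)\ge\epsilon n^2/3$ for all sets $A,B$ of size $\lfloor n/2\rfloor$.
\end{proof}

\section{Conclusions}

For generic step-graphons, the $H$-property depends only on the concentration vector and the skeleton graph. The number of edge-disjoint Hamiltonian decompositions also depends on the values of the graphon, through the capacity $\rho(W)$. Under Conditions D, E and R, requiring each decomposition to be a single cycle costs nothing. For step-graphons with $q\geq2$ that satisfy Conditions D and E and have a unique bottleneck, the cost in the undirected graph is accounted for exactly by the term $c(X,Y)$ in~\eqref{eq:formula}.

Two questions remain. For graphons covered by neither item of the Main Theorem, we have only shown that Conditions D and E imply $f(G_n)-h(G_n)=o(n)$, and we expect this difference to be bounded. In the conjecture of~\cite{KLO}, Theorem~\ref{thm:dirac} does not treat small graphs, nor the extremal graphs in which two sets of size $\lfloor n/2\rfloor$ are joined by $o(n^2)$ edges.

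\appendix

\section{Proof of Proposition~\ref{prop:step}}\label{app:step}

\noindent\emph{Proof of item 1.}
By averaging over blocks and symmetrizing, $r\le\rho(W)$ if and only if there is a matrix $[a_{ij}]$ with $0\le a_{ij}\le p_{ij}x_ix_j$ whose vectors of row sums and column sums both equal $rx$. Up to scaling, this is an $A$-matrix in the sense of~\cite{BC}, subject to upper bounds on its entries. By the max-flow min-cut theorem, it exists if and only if
\[
e_W(A,B)\ge r\big(x(A)+x(B)-1\big)
\]
for all node sets $A,B$ of $S$. Since $e_W(A,B)=e_W(A\cap B,A\cup B)+e_W(A\setminus B,B\setminus A)$, it suffices to consider $A\subseteq B$. Setting $I:=A$ and $J:=B^c$ gives~\eqref{eq:ratio}.

\xc{Proof of item 2.}
Suppose that the three conditions hold. Then $x$ is a convex combination, with positive coefficients, of all the generators of the edge polytope. So there is a symmetric nonnegative matrix $[a_{ij}]$ with support $S$ and row sums $x$. For small $r>0$, the values $ra_{ij}/(x_ix_j)$ define an $r$-regular graphon below $W$ that is connected and not bipartite. It has no hole by Lemma~\ref{lem:reghole}. Hence $W$ satisfies Conditions D and E.

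Conversely, suppose that $W$ has no hole. Then $S$ is connected and not bipartite. By item~1, $\rho(W)>0$, so $x$ lies in the edge polytope. Any hole of a step-graphon can be enlarged to one whose two sets are unions of the $q$ intervals. Having no hole therefore amounts to finitely many strict inequalities on $x$. It follows that all nearby concentration vectors also lie in the edge polytope.

\xc{Proof of item 3.}
Let $(I,J)$ and $(I',J')$ be distinct bottlenecks. Write their ratios as $N/L$ and $N'/L'$, where $N,N'$ are quadratic forms and $L,L'$ are linear forms in $x$. Unless $NL'=N'L$ is a polynomial identity, this equation confines $x$ to a null subset of the simplex.

Suppose that it is an identity. The forms $L$ and $L'$ are distinct, have coefficients in $\{0,\pm1\}$, and are positive at $x$, so they are not proportional. Thus $L$ divides $N$. The form $N$ is nonzero, since $\rho(W)>0$, and it involves no variable $x_j$ with $j\in J$. Hence $J=\emptyset$, and likewise $J'=\emptyset$. Both ratios are then averages of degrees, and by minimality every node of $I\cup I'$ has degree $\rho(W)$. There are at least two such nodes. As the rows of $[p_{ij}]$ are distinct, $x$ is again confined to a null set. \hfill$\square$

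\end{document}
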